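# The Cost of a POD Basis: Nearly Sharp Lower Bounds for PODNO on the Schrödinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that replacing the Fourier basis of a neural operator by the exact Proper Orthogonal Decomposition (POD) basis of the data can halve the convergence rate at fixed width. The target is the free Schrödinger flow on the circle, at any time outside a countable set. For each $s>0$ we construct data laws whose POD bases are rotations of the Fourier basis inside dyadic frequency bands. On these laws, a two-channel Fourier Neural Operator (FNO) with $P$ parameters has error $O(P^{-s})$. Fix any parametrization of a POD Neural Operator (PODNO) with Lipschitz pointwise layers, arbitrary linear mixing of modes and bounded depth, in which the Lipschitz constants and the number of modes are polynomial in $P$. For almost every rotation, all networks of width $w\le\sqrt P$ have error at least $(w\sqrt P)^{-s}$, up to logarithmic factors. Networks with shared weights and fixed positional factors attain this bound. For an explicit localized POD basis and mode-wise kernels, the lower bound becomes $w^{-s}$, again up to logarithms. All these laws have the same POD eigenvalues.

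## 1. Introduction

Spectral neural operators alternate pointwise nonlinear maps with linear maps on the coefficients of an orthonormal expansion. FNO [2] uses the Fourier basis and is universal [3], even with a single mode when positional inputs are available [4]. Cheng, Wang, Wang and Azaiez [1] proposed PODNO, which uses the POD basis of the input and output snapshots and is aimed at dispersive equations. Their reason is that the leading POD modes capture more energy than any other system of the same size. They prove universality for kernels that couple all pairs of modes, and they implement cheaper kernels that treat each mode separately. Universality with a fixed finite basis and dense coupling was later obtained in [5].

However, these theorems do not say how large the network must be. One would like a quantitative form of [1, Theorem 3.1] in which the optimality of POD makes PODNO about as efficient as FNO, or better. Such a result seems most plausible when the basis is known exactly, since [1] points to the limited number of snapshots to explain the case in which FNO performs better.

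We show that no such result holds, and we determine the loss up to logarithms. For the free Schrödinger flow on the circle, we construct data on which FNO has error $O(P^{-s})$. Take bounded depth, with Lipschitz constants and mode counts polynomial in $P$, and ignore logarithms. We prove the following.

- Fix a parametrization. For almost every basis in our family, PODNO of width $w\le\sqrt P$ has error at least $(w\sqrt P)^{-s}$. This holds whether the kernel is mode-wise, sparse, factorized or dense (Theorem 3.1).
- For an explicit localized basis, mode-wise PODNO has error at least $w^{-s}$ (Theorem 3.2).
- Both bounds are attained if fixed positional factors and shared weights are allowed (Theorem 3.3).

At every dyadic cutoff, these POD bases span exactly the same spaces as the Fourier basis.

Earlier lower bounds are of two kinds. Those in [6, 7, 8] concern hard members of a class of operators, whereas our target is one explicit operator that is easy for FNO. Those in [9] concern explicit operators, but need the output to lie in a fixed linear space, which fails for PODNO. It is also known that the best reduced *subspace* depends on the operator [10]. The closest comparison of *bases* is by Sulskis and Ravi [11], who relate the performance of Hartley and Fourier layers to the symbols that a diagonal multiplier can represent. We know of no earlier lower bound that separates two bases of the same spaces for deep nonlinear networks with arbitrary mode mixing.

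The proof counts the information that reaches one half of the circle from the other. Dispersion carries a fixed fraction of each high frequency band across this cut, while $q$ uses of a randomly rotated basis carry only about $q^2$ numbers. The main difficulty is that the trained weights may depend on the rotation. We borrow three ideas:

- communication arguments for lower bounds on networks [12, 13];
- the gradual exposure of a Haar matrix under adaptive products [14, 15];
- the use of many independent instances to remove precomputed advice, as in cryptography [16].

Section 2 describes the learning problem and the networks. Section 3 introduces the data laws and states the theorems, and Section 4 compares the resulting rates. Appendix A proves the lower bounds, Appendix B constructs the data laws, and Appendix C constructs the networks that attain the bounds.

## 2. Neural Operators

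In this section, we fix the target operator and then define a class of networks containing both FNO and PODNO.

### 2.1. General setup

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized Lebesgue measure, and write $\|\cdot\|$ for the $L^2$ norm. Complex functions are treated as two real channels, and operators on scalar functions act on each channel. The target is the time-$T$ solution operator of $\mathrm i u_t+u_{xx}=0$:

$$\mathcal G e^{\mathrm ikx}=e^{-\mathrm iTk^2}e^{\mathrm ikx}.$$

**Assumption 2.1 (Final time).** We have $e^{\mathrm iT}\ne1$, and no integer power of $e^{\mathrm iT}$ equals $-1$.

This holds when $T/\pi$ is irrational, and also for $T=2\pi/3$. We assume it throughout and fix $s>0$. Constants $c,C>0$ depend only on $s$ and $T$ unless stated otherwise.

Let $V_0$ be the space of real constants, and for $j\ge1$ let

$$V_j=\operatorname{span}_{\mathbb R}\{\cos kx,\ \sin kx:\ 2^{j-1}\le k<2^j\}.$$

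Thus $\dim V_j=2^j$. Let $Q_j$ be the orthogonal projection onto $V_j$, and let $S_n$ be the projection onto the frequencies $|k|\le n$. All inputs lie in

$$K=\{a\in L^2(\mathbb T;\mathbb C):\ \|Q_ja\|\le 2^{1-js}\text{ for all }j\ge0\}.$$

This set is compact in $H^{s'}$ for every $s'<s$, and

$$\sup_{a\in K}\|a-S_na\|\le C(n+1)^{-s}.\tag{2.1}$$

### 2.2. Network structure and parameter count

Let $\Phi=(\phi_m)_{m\ge1}$ be a real orthonormal basis. For a function $v$ with $w$ real channels, let $\Pi_Nv\in\mathbb R^{N\times w}$ be its first $N$ coefficients.

**Definition 2.1 (Network).** Let $N,w,L\ge1$ and $\Lambda\ge2$ be integers. A *weight set* $\theta$ of size $(N,w,L,\Lambda)$ consists of:

- linear maps $R_0,\dots,R_{L-1}$ on $\mathbb R^{N\times w}$, of operator norm at most $\Lambda$;
- Borel maps $F_0,\dots,F_L$ such that $|F_l(x,0)|\le\Lambda$ and $F_l(x,\cdot)$ is $\Lambda$-Lipschitz for every $x\in\mathbb T$.

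Put $\mathcal K_l=\Pi_N^*R_l\Pi_N$. The network is $\mathcal N_{\theta,\Phi}[a]=v_L$, where

$$v_0(x)=F_0(x,a(x)),\qquad v_{l+1}(x)=F_{l+1}\big(x,v_l(x),(\mathcal K_lv_l)(x)\big).\tag{2.2}$$

The functions $v_0,\dots,v_{L-1}$ have $w$ channels, and $v_L$ has two. We call $\theta$ *mode-wise* if each $R_l$ acts separately on each of the $N$ rows.

The distance between two weight sets of the same size is the largest of the numbers

$$\|R_l-R_l'\|,\qquad \sup_{x,y}\frac{|F_l(x,y)-F_l'(x,y)|}{1+|y|}.$$

**Definition 2.2 (Architecture).** An *architecture* assigns to each tuple of positive integers $(N,w,L,P,\Lambda)$, with $\Lambda\ge2$, a possibly empty set $\Theta(N,w,L,P,\Lambda)$ of weight sets of size $(N,w,L,\Lambda)$. For every $\delta\in(0,1)$, this set must have a $\delta$-dense subset with at most $(\Lambda/\delta)^P$ elements. We call $P$ the *number of parameters*.

**Remark 2.1.** Consider the networks of [1], with a Lipschitz activation and, if desired, finitely many fixed bounded positional inputs. Suppose at most $P$ weights are nonzero, and each is bounded by $B\ge1$. There are $O(N^2w^2L)$ possible positions for a weight, and $\theta$ is a Lipschitz function of the weights with constant polynomial in $B,N,w$. Listing the positions and rounding the values shows that these networks form an architecture, with $\Lambda$ polynomial in $B,N,w,L$. The same rounding argument covers any Lipschitz parametrization by $P$ bounded numbers, including shared and factorized weights.

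## 3. POD Bases and Error Bounds for PODNO

We first describe a family of bases and realize each of them as an exact POD basis. We then state the lower bounds and the matching upper bounds.

### 3.1. POD basis generation

As in [1, Algorithm 1], both inputs and outputs serve as snapshots. We include their real and imaginary parts. For a data law $\mu$, the limit of infinitely many snapshots gives, up to normalization, the covariance operator $\Sigma_\mu$ defined by

$$\langle\Sigma_\mu f,f\rangle=\mathbb E_{a\sim\mu}\big(|\langle a,f\rangle|^2+|\langle\mathcal Ga,f\rangle|^2\big),\qquad f\in L^2(\mathbb T;\mathbb R).\tag{3.1}$$

The *exact POD basis* consists of its eigenfunctions, ordered by decreasing eigenvalue.

**Definition 3.1 (Banded bases).** A basis $\Phi$ is *banded* if $\phi_1=1$ and $(\phi_m)_{2^j\le m<2^{j+1}}$ is an orthonormal basis of $V_j$ for each $j$. A *random* banded basis is obtained by applying independent Haar orthogonal maps of $V_1,V_2,\dots$ to the real Fourier basis. "Almost every" refers to this distribution.

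Let $\chi$ denote multiplication by the indicator of the half circle $(-\pi/2,\pi/2)$. A banded basis is a *Slepian basis* if its elements in $V_j$ are eigenfunctions of $Q_j\chi Q_j$.

Let $\gamma$ be the law of $\sum_{j\ge0}a_j$, where the $a_j$ are independent and $a_j$ is uniform on the sphere of radius $2^{-js}$ in $V_j+\mathrm iV_j$. This is a stationary random field. Its Hermitian covariance on the $j$-th band is $\alpha_jI$, where

$$\alpha_j=2^{-j(2s+1)}.$$

**Proposition 3.1 (Prescribed POD basis).** There are numbers $\lambda_1>\lambda_2>\cdots$, with $\lambda_m\asymp m^{-2s-1}$, such that every banded basis $\Phi$ admits a probability measure $\mu_\Phi$ on $K$ satisfying

$$\mu_\Phi\ge\tfrac12\gamma,\qquad \Sigma_{\mu_\Phi}\phi_m=\lambda_m\phi_m\quad\text{for all }m.$$

For $T=2\pi/3$, one also has $\lambda_m-\lambda_{m+1}\ge\lambda_m/(8m)$.

The proof is in Appendix B. The eigenvalues are simple, so the POD basis of $\mu_\Phi$ is $\Phi$ up to signs. We keep the signs of $\Phi$; they have no effect on what mode-wise, sparse or dense kernels can represent. The error of PODNO on these data is

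$$\mathcal E(\theta,\Phi)=\Big(\mathbb E_{a\sim\mu_\Phi}\|\mathcal N_{\theta,\Phi}[a]-\mathcal Ga\|^2\Big)^{1/2}.$$

### 3.2. Lower bounds

**Theorem 3.1 (Arbitrary kernels).** Fix an architecture. For almost every banded basis $\Phi$ there is $c_\Phi>0$ such that, for all tuples and all $\theta\in\Theta(N,w,L,P,\Lambda)$,

$$\mathcal E(\theta,\Phi)\ge c_\Phi\big[L^3\ell^4\,w(\sqrt P+w)\big]^{-s},\qquad \ell=\log(2NwLP\Lambda).\tag{3.2}$$

If $P\ge Nw^2$, as for mode-wise layers with one trained $w\times w$ matrix per mode, then also

$$\mathcal E(\theta,\Phi)\ge c_\Phi\big[L^3\ell^4P^{3/4}\big]^{-s}.\tag{3.3}$$

**Theorem 3.2 (Mode-wise kernels).** Let $\Phi$ be a Slepian basis. Every mode-wise weight set of size $(N,w,L,\Lambda)$ satisfies

$$\mathcal E(\theta,\Phi)\ge c\,[L^3\ell^4w]^{-s},\qquad \ell=\log(2NwL\Lambda).$$

Both theorems are proved in Appendix A.

**Remark 3.1.** In Theorem 3.1 the weights may depend on $\Phi$ in any way, so the bound holds for every training procedure. Only the architecture is fixed before the basis. This order is necessary: otherwise the matrix $\Pi_N\mathcal G\Pi_N^*$ could be built into the architecture at no cost.

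**Remark 3.2.** The quantity $\mathcal E$ is at most the uniform error on $K$ in any $H^{s'}$ norm with $s'\ge0$. Taking $1/2<s'<s$ gives lower bounds for the error used in [1, Theorem 3.1]. Banded bases are smooth and begin with the constant function, as assumed there.

### 3.3. Matching upper bounds

**Theorem 3.3 (Attainability).**

1. There is an architecture with the following property for almost every banded $\Phi$. For all $w,P\ge2$ it contains a weight set of width $w$ with $P$ parameters, $L\le3$, $N\le w\sqrt P$ and $\Lambda\le C_\Phi(wP)^{10}$, such that
$$\sup_{a\in K}\|\mathcal N_{\theta,\Phi}[a]-\mathcal Ga\|\le C(w\sqrt P)^{-s}.$$
2. For every banded $\Phi$ and every $w\ge2$, a mode-wise weight set of size $(1,w,1,w)$ has uniform error at most $Cw^{-s}$ on $K$.

The proof is in Appendix C. These networks are linear. They use fixed pointwise factors $e^{\mathrm inx}$, and those in part 1 share one trained matrix among all channels.

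## 4. Comparison of PODNO with FNO

The operator $\mathcal G$ multiplies $\cos kx$ and $\sin kx$ by the same complex number. Hence one mode-wise Fourier layer with two channels represents $\mathcal GS_n$ exactly, using $O(n)$ weights. By (2.1), its error is $O(P^{-s})$ for every law $\mu_\Phi$.

Table 4.1 compares this with PODNO. The depth is bounded, $N$, $w$ and $\Lambda$ are polynomial in $P$, and logarithms are omitted.

**Table 4.1.** Errors on the data law $\mu_\Phi$.

| Basis in the network | Kernel | Width | Error |
|---|---|---|---|
| Fourier | mode-wise | $2$ | $\lesssim P^{-s}$ |
| POD, almost every $\Phi$ | arbitrary | fixed | $\gtrsim P^{-s/2}$, attained |
| POD, almost every $\Phi$ | arbitrary | $2\le w\le\sqrt P$ | $\gtrsim(w\sqrt P)^{-s}$, attained |
| POD, almost every $\Phi$ | mode-wise, $P\ge Nw^2$ | any | $\gtrsim P^{-3s/4}$ |
| POD, Slepian $\Phi$ | mode-wise | $w\ge2$ | $\gtrsim w^{-s}$, attained |

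**Effect of the kernel.** For any bounded linear target and any data law with $\sum_{m>N}\lambda_m=O(N^{-2s})$, one dense layer has error $O(P^{-s/2})$. Indeed, take $R_0=\Pi_N\mathcal G\Pi_N^*$, put $S=\Pi_N^*\Pi_N$, and use

$$\|\mathcal Ga-S\mathcal GSa\|\le\|(I-S)\mathcal Ga\|+\|\mathcal G\|\,\|(I-S)a\|.$$

In the regime of the table, Theorem 3.1 shows that this exponent is the best possible at fixed width. Neither nonlinear layers nor a compression of the dense tensor in [1] can improve it.

**Effect of the number of modes.** The implementation in [1] is mode-wise, with fixed width and depth. For such networks and a Slepian POD basis, Theorem 3.2 shows that a small error $\varepsilon$ requires $N\Lambda\ge\exp(c\,\varepsilon^{-1/(4s)})$, where $c$ also depends on $w$ and $L$. FNO needs only $O(\varepsilon^{-1/s})$ modes and bounded weights.

**Effect of the captured energy.** The eigenvalues in Proposition 3.1 are the same for Fourier, random and Slepian bases. The energy capture ratio used in [1] to select $N$ therefore cannot distinguish the rows of the table.

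## 5. Conclusion

We have shown that an exact POD basis can be much less efficient than the Fourier basis, even when the two span the same spaces at every dyadic cutoff. For almost every basis in our family, in the regime of Table 4.1 with $2\le w\le\sqrt P$, accuracy $\varepsilon$ costs $Pw^2\approx\varepsilon^{-2/s}$ up to logarithms. FNO needs only $P=O(\varepsilon^{-1/s})$ at width two.

Our data laws are constructed, so these results do not contradict the experiments in [1]. They show that a general guarantee of FNO-level efficiency must use more than the POD eigenvalues. We do not know whether the exponent $3/4$ in (3.3) is sharp for mode-wise layers, and we have not optimized the powers of $L$ and $\ell$.

## Appendix A. Proof of the Lower Bounds

After four preparatory lemmas, we simulate the network on the half circle using few bits from outside it. The theorems follow from this simulation.

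### A.1. Preliminaries

**Proposition A.1 ([17, Theorem 1]).** Let $W,\epsilon\in(0,1/2)$. The $n\times n$ matrix with entries $\sin(2\pi W(k-k'))/(\pi(k-k'))$, and $2W$ on the diagonal, has at most

$$2\Big\lceil\pi^{-2}\log(4n)\log\frac4{\epsilon(1-\epsilon)}\Big\rceil$$

eigenvalues in $(\epsilon,1-\epsilon)$.

For $0<\delta\le1/2$, split $V_j=V_j^-\oplus V_j^0\oplus V_j^+$ into the spectral subspaces of $Q_j\chi Q_j$ for $[0,\delta^2]$, $(\delta^2,1-\delta^2)$ and $[1-\delta^2,1]$. Then $V_0=V_0^0$, and

$$\|\chi f\|\le\delta\|f\|\quad(f\in V_j^-),\qquad\|(1-\chi)f\|\le\delta\|f\|\quad(f\in V_j^+).\tag{A.1}$$

**Lemma A.1 (Few modes straddle the cut).** We have $\dim V_j^0\le C(j+1)\log(1/\delta)$.

*Proof.* Let $S$ be an orthogonal projection of finite rank. The nonzero singular values of $(1-\chi)S\chi$ are the nonzero numbers $\sqrt{\lambda(1-\lambda)}$, where $\lambda$ runs over the eigenvalues of $S\chi S$.

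In the exponential basis, $S_n\chi S_n$ is the matrix of Proposition A.1 of order $2n+1$, with $W=1/4$. Taking $\epsilon=\delta^2/16$, we see that $(1-\chi)S_n\chi$ has at most $C\log(n+2)\log(1/\delta)$ singular values above $\delta/4$.

For $j\ge1$ we have $Q_j=S_{2^j-1}-S_{2^{j-1}-1}$. So $(1-\chi)Q_j\chi$ has at most $Cj\log(1/\delta)$ singular values above $\delta/2$. Each eigenvalue in $(\delta^2,1-\delta^2)$ gives such a singular value. The case $j=0$ is trivial. ∎

**Lemma A.2 (Dispersion across the cut).** Let $j\ge1$, and let $Q_Z$ be the projection onto $Z=V_j^-$. In the complex Hilbert–Schmidt norm,

$$\|\chi\mathcal GQ_Z\|_{\rm HS}^2\ge\frac2{\pi^2}\Big(2^j-\frac2{|\sin T|}\Big)-\dim V_j^0-\delta^22^j.$$

*Proof.* Let $u(k)$ be the symbol of $U=\mathcal GQ_j$, and put $d_n=\sum_k\overline{u(k)}u(k+n)$. Since $\hat\chi(0)=\sum_n|\hat\chi(n)|^2$,

$$\|\chi U(1-\chi)\|_{\rm HS}^2=\operatorname{tr}(U^*\chi U)-\operatorname{tr}(U^*\chi U\chi)=\sum_n|\hat\chi(n)|^2\,(2^j-\operatorname{Re}d_n).$$

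Every term is nonnegative, and we keep only $n=\pm1$, for which $|\hat\chi(n)|=1/\pi$. Each of $d_{\pm1}$ consists of two geometric sums with ratio $e^{\mp2\mathrm iT}$. Hence $|d_{\pm1}|\le2/|\sin T|$, which is finite by Assumption 2.1.

On the other hand, let $(\psi_m,\tau_m)$ be the eigenpairs of $Q_j\chi Q_j$ on $V_j$. Then

$$\|\chi U(1-\chi)\|_{\rm HS}^2=\sum_m(1-\tau_m)\|\chi\mathcal G\psi_m\|^2\le\|\chi\mathcal GQ_Z\|_{\rm HS}^2+\dim V_j^0+\delta^22^j.\qquad∎$$

Write (2.2) as $v_l=\mathcal L_l(v_{l-1})$ for $0\le l\le L$, with $v_{-1}=a$. An *$\eta$-run* on $a$ is a sequence with $\tilde v_{-1}=a$ and

$$\|\tilde v_l-\mathcal L_l(\tilde v_{l-1})\|\le\eta(1+\|\tilde v_{l-1}\|),\qquad 0\le l\le L.$$

Put $\Gamma=\Lambda^{3(L+1)}$ and $\rho=1+\sup_{a\in K}\|a\|$.

**Lemma A.3 (Stability).** If $\eta\le1$, every $\eta$-run on $a\in K$ satisfies $\|\tilde v_l\|\le\Gamma\rho$ and

$$\Big|\|\chi(\tilde v_L-\mathcal Ga)\|^2-\|\chi(\mathcal N_{\theta,\Phi}[a]-\mathcal Ga)\|^2\Big|\le4\eta\Gamma^2\rho^2.$$

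If $\theta'$ is within distance $\delta$ of $\theta$, the exact run of $\theta'$ is a $3\Lambda\delta$-run of $\theta$.

*Proof.* Each $\mathcal L_l$ has Lipschitz constant at most $\Lambda(1+\Lambda)\le\frac32\Lambda^2$, and $\|\mathcal L_l(0)\|\le\Lambda$. Since $\frac32\Lambda^2+1\le\Lambda^3$, induction gives

$$1+\|\tilde v_l\|\le\Lambda^{3(l+1)}\rho,\qquad\|\tilde v_l-v_l\|\le\eta\Lambda^{3(l+1)}\rho.$$

The difference of squares is at most $\|\tilde v_L-v_L\|(\|\tilde v_L\|+\|v_L\|+2\|a\|)\le4\eta\Gamma^2\rho^2$. The last claim follows from

$$\|\mathcal L_l'(v)-\mathcal L_l(v)\|\le\delta\big(1+(1+\Lambda)\|v\|\big)+\Lambda\delta\|v\|.\qquad∎$$

The next lemma is a form of the conditioning argument in [14, 15].

**Lemma A.4 (Products with random rotations).** Let $O_1,\dots,O_J$ be independent Haar orthogonal maps of Euclidean spaces $X_1,\dots,X_J$, independent of a random element $\zeta$. Consider finitely many queries $y\mapsto O_i^\top y$ or $z\mapsto O_iz$, whose indices and types are fixed in advance.

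One can attach a vector $g\in X_i$ to each query of the second type so that the following holds, provided every query vector is a measurable function of $\zeta$, the earlier answers and the earlier vectors $g$.

1. The vectors $g$ are independent standard Gaussians, and are independent of $\zeta$.
2. Each answer $O_iz$ lies in the span $\mathcal Y_i$ of the vectors $y,g\in X_i$ that have occurred up to and including that query.

*Proof.* At a given stage, let $U_i$ be the span of the previous vectors $y$ and previous answers $O_iz$ in $X_i$. The history determines the subspace $O_i^\top U_i$ and the restriction of $O_i$ to it.

Conditionally on the history, the maps $O_i:(O_i^\top U_i)^\perp\to U_i^\perp$ are independent uniform isometries. This follows by induction. The next query is determined by the history, and conditioning a uniform isometry on the image or preimage of one vector leaves a uniform isometry between the orthogonal complements.

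For a query $z$, write $z=z'+z''$ with $z'\in O_i^\top U_i$ and $z''\perp O_i^\top U_i$. Draw a fresh standard Gaussian $g^\circ=g'+g''$, with $g'\in U_i$ and $g''\perp U_i$, and add it to the history. If $z''=0$, put $g=g^\circ$. Otherwise put

$$g=g'+|g''|\,\frac{O_iz''}{|z''|}.$$

Given the past, $O_iz''/|z''|$ is uniform on the unit sphere of $U_i^\perp$ and independent of $g^\circ$. So $g$ is standard Gaussian given the past, which proves 1. Almost surely $O_iz\in U_i+\mathbb Rg$. Induction then gives $U_i\subset\mathcal Y_i$, which proves 2. ∎

### A.2. Simulation of the network on the half circle

Fix a size $(N,w,L,\Lambda)$ and a band index $j\ge1$. We use the notation of Table A.1, and we split all bands using the value of $\delta$ given there.

**Table A.1.** Notation for the simulation.

| Symbol | Definition |
|---|---|
| $q$ | $wL$ |
| $J$ | $\lfloor\log_2N\rfloor+1$ |
| $\delta$, $b$ | $\delta=\alpha_j/(32\Lambda^2\Gamma^2\rho^2wN)$ and $b=\log(1/\delta)$ |
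| $Q^+,Q^0,Q^-$ | projections onto the sums of $V_i^+$, $V_i^0$, $V_i^-$ over $0\le i\le J$ |
| $r$ | rank of $Q^0$ |
| $Z$ | $V_j^-$ |
| $\beta$ | $2^{-2js}/(2\max\{1,\dim Z\})$ |

The first $N$ modes lie in $V_0\oplus\dots\oplus V_J$, which has dimension at most $4N$. We have $J\le N$ and $\beta\ge\alpha_j/2$. By (A.1) and Lemma A.1,

$$\|Q^+(1-\chi)\|\le J\delta,\qquad\|\chi Q^-\|\le J\delta,\qquad r\le CJ^2b.\tag{A.2}$$

The component $Q_Za$ of the input is almost invisible on the half circle. Its contribution to the solution there has mean energy $\alpha_j\|\chi\mathcal GQ_Z\|_{\rm HS}^2$ under $\gamma$. We measure how much of this energy the network recovers by

$$H(\theta,\Phi)=\frac1\beta\Big(\alpha_j\|\chi\mathcal GQ_Z\|_{\rm HS}^2-\mathbb E_{a\sim\gamma}\|\chi(\mathcal N_{\theta,\Phi}[a]-\mathcal Ga)\|^2\Big).\tag{A.3}$$

**Lemma A.5.** Let $\theta$ be a fixed weight set of size $(N,w,L,\Lambda)$.

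(a) For a random banded basis and every integer $p\ge1$,

$$\mathbb E_\Phi\exp\Big(\frac p2\big(H(\theta,\Phi)-1\big)\Big)\le\exp\big(2bpq(2pqJ+r)\big).$$

(b) If $\Phi$ is a Slepian basis and $\theta$ is mode-wise, then $H\le1+4bqr$.

(c) For every banded basis, $H\le1+16bqN$.

*Proof.* Steps 1–4 prove (a), and Step 5 gives the changes needed for (b) and (c).

**(Step 1) A modified forward pass.** Let $\Phi^\circ$ be a random banded basis. Independently, let $O$ act by independent Haar maps $O_i$ on $V_i^+$ for $1\le i\le J$, and by the identity on the orthogonal complement. By Haar invariance we may take $\Phi=O\Phi^\circ$. Then $\mathcal K_l=O\mathcal K_l^\circ O^\top$, where $\mathcal K_l^\circ$ is built from $\Phi^\circ$.

Draw independent inputs $a^1,\dots,a^p\sim\gamma$, independent of $(O,\Phi^\circ)$, and process them in turn. For an input $a$, start from

$$\tilde v_0=F_0(\cdot,\,a-\chi Q_Za).$$

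At layer $l$, form

$$y=Q^+\chi\tilde v_l,\qquad f=\mathcal K_l\big(y+(I-Q^+)\tilde v_l\big).\tag{A.4}$$

Equivalently,

$$f^\circ=\mathcal K_l^\circ\big(O^\top y+(I-Q^+)\tilde v_l\big),\qquad f=OQ^+f^\circ+(I-Q^+)f^\circ.$$

For each channel and each $i$, this uses one product with $O_i^\top$ and one with $O_i$. We apply Lemma A.4 with $\zeta=(\Phi^\circ,a^1,\dots,a^p)$. The $V_i^+$-component of each channel of $f$ is an answer of the second type, so it lies in the current span $\mathcal Y_i$. Throughout the $p$ passes, $\dim\mathcal Y_i\le2pq$.

Apply Gram–Schmidt to the vectors defining $\mathcal Y_i$, in order of occurrence and discarding zero residuals. Expand $Q^+f$ in the resulting orthonormal bases, and expand $Q^0f$ in a fixed orthonormal basis of the range of $Q^0$. Round every coordinate to the nearest multiple of $\delta$, and let $\bar f$ be the resulting approximation of $(Q^++Q^0)f$. Define

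$$\tilde h=(1-\chi)f+\chi\bar f,\qquad\tilde v_{l+1}=F_{l+1}(\cdot,\tilde v_l,\tilde h).$$

Every query is a measurable function of $\zeta$, the earlier answers and the earlier Gaussian vectors, as Lemma A.4 requires.

**(Step 2) Accuracy.** We have $\|f\|\le2\Lambda\|\tilde v_l\|$ and

$$f-\mathcal K_l\tilde v_l=-\mathcal K_lQ^+(1-\chi)\tilde v_l.$$

At most $4wN$ coordinates are rounded in a layer, so the rounding error is at most $\delta\sqrt{wN}$. The only other change is the omission of $\chi Q^-f$. By (A.2),

$$\|\tilde h-\mathcal K_l\tilde v_l\|\le3\Lambda J\delta\|\tilde v_l\|+\delta\sqrt{wN}\le4\Lambda wN\delta\,(1+\|\tilde v_l\|).$$

Also $\|\chi Q_Za\|\le\delta\|a\|$. Hence each modified pass is an $\eta$-run with

$$\eta=4\Lambda^2wN\delta=\frac{\alpha_j}{8\Gamma^2\rho^2}.$$

By Lemma A.3, it changes the squared error on the half circle by at most $\alpha_j/2\le\beta$.

**(Step 3) Counting messages.** Let the *message* $\mathfrak m$ list the rounded coordinates from all $p$ passes, with the list for each $\mathcal Y_i$ padded by zeros to length $2pq$. Its length is

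$$D=pq(2pqJ+r).$$

Before rounding, each coordinate has modulus at most $2\Lambda\Gamma\rho$. After rounding it takes at most $4\Lambda\Gamma\rho/\delta+2\le\delta^{-2}$ values. So $\mathfrak m$ belongs to a fixed set of at most $e^{2bD}$ elements.

Let $\omega$ consist of the functions $a^n-Q_Za^n$, $1\le n\le p$, and all the Gaussian vectors $g$. We claim that $(\omega,\mathfrak m)$ determines every function $\chi\tilde v_l$.

Indeed, $\omega$ determines $\chi\tilde v_0$ in each pass. Suppose that $\chi\tilde v_l$ and its predecessors, including those from earlier passes, are known. Then (A.4) gives all vectors $y$ so far, and hence the Gram–Schmidt bases. The message then gives $\bar f$. Since $F_{l+1}$ acts pointwise and $\chi\tilde h=\chi\bar f$, we obtain $\chi\tilde v_{l+1}$.

The same recipe can be run on any candidate message by ignoring surplus coordinates. Thus there are measurable maps $o_n$ such that

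$$\chi(\tilde v_L^n-\mathcal Ga^n)=o_n(\omega,\mathfrak m)-\xi_n,\qquad\xi_n=\chi\mathcal GQ_Za^n.$$

**(Step 4) An exponential moment.** The Gaussian vectors are independent of the inputs. So, given $\omega$, the vectors $Q_Za^n$ are independent and uniform on centered spheres of radius at most $2^{-js}$, in real dimension $2\dim Z$.

If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Eu_1^{2k}\le(2k-1)!!\,d^{-k}$, and therefore $\mathbb Ee^{tu_1}\le e^{t^2/(2d)}$. Put $\xi=(\xi_n)_{n\le p}$. For any fixed $o$, with the real inner product, we get

$$\mathbb E\big[e^{\langle o,\xi\rangle}\mid\omega\big]\le e^{\beta\|o\|^2/2}.$$

This is also true when $Z=0$. Since $\|\xi\|^2-\|o-\xi\|^2=2\langle o,\xi\rangle-\|o\|^2$, it follows that

$$\mathbb E\Big[\exp\frac{\|\xi\|^2-\|o-\xi\|^2}{2\beta}\;\Big|\;\omega\Big]\le1.$$

Apply this for each fixed candidate message. The term for the actual message is at most the sum over all candidates, so

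$$\mathbb E\exp\Big(\frac1{2\beta}\sum_{n=1}^p\big(\|\xi_n\|^2-\|\chi(\tilde v_L^n-\mathcal Ga^n)\|^2\big)\Big)\le e^{2bD}.$$

By Step 2, replacing each $\tilde v_L^n$ by $\mathcal N_{\theta,\Phi}[a^n]$ changes the exponent by at most $p/2$. The inputs are independent of $\Phi$, and $\mathbb E\|\xi_n\|^2=\alpha_j\|\chi\mathcal GQ_Z\|_{\rm HS}^2$. Jensen's inequality, conditionally on $\Phi$, now gives

$$\mathbb E_\Phi\,e^{p(H-1)/2}\le e^{2bD}.\tag{A.5}$$

This proves (a).

**(Step 5) Deterministic bases.** For (b) and (c), take $p=1$ and use (A.4) without rotations or Gaussian vectors.

In (b), $\mathcal K_l$ commutes with $Q^+$. Hence $Q^+f=\mathcal K_ly$ is already determined by $\chi\tilde v_l$. We keep this component exactly and round only $Q^0f$, so $D=qr$.

In (c), replace $Q^\pm$ by zero and $Q^0$ by $Q_0+\dots+Q_J$, leaving $Z$ unchanged. Then $D\le4qN$.

Steps 2–4 apply in both cases, and (A.5) reads $H\le1+4bD$. ∎

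### A.3. Proof of Theorems 3.1 and 3.2

We first bound $H$ uniformly over the weights, and then choose the band $j$. With the value of $\ell$ in either theorem, we have $\ell\ge1$ and

$$b\le CL(\ell+j),\qquad J\le C\ell,\qquad r\le C\ell^2b.\tag{A.6}$$

**Weights that depend on the basis.** Fix a tuple $(N,w,L,P,\Lambda)$ and $j\ge1$. For fixed $\theta$, Lemma A.5(a) and Markov's inequality give

$$\mathbb P\big\{H>1+4bq(2pqJ+r)+2\tau/p\big\}\le e^{-\tau}.$$

Take a $\delta$-dense subset of $\Theta(N,w,L,P,\Lambda)$ with at most $(\Lambda/\delta)^P\le e^{2Pb}$ elements. Since $3\Lambda\delta\le\eta$, Lemma A.3 shows that weight sets within distance $\delta$ have values of $H$ differing by at most $1$. Choose

$$p=\lceil\sqrt P/q\rceil,\qquad\tau=2Pb+2\ell+j.$$

By a union bound, outside an event of probability at most $(2NwLP\Lambda)^{-2}e^{-j}$,

$$\sup_\theta H\le2+4bq\big(2J(\sqrt P+q)+r\big)+\frac{2q(2Pb+2\ell+j)}{\sqrt P}.$$

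These probabilities are summable over all tuples and all $j$. By the Borel–Cantelli lemma and (A.6), for almost every $\Phi$ there is $j_0$ such that

$$H(\theta,\Phi)\le CX(1+j/\ell)^2\qquad\text{for all }j\ge j_0,\tag{A.7}$$

simultaneously for all tuples and all their weight sets, with

$$X=L^3\ell^4w(\sqrt P+w).$$

Lemma A.5(b) and (A.6) give (A.7) in the setting of Theorem 3.2, with $j_0=1$ and $X=L^3\ell^4w$. Likewise, Lemma A.5(c) gives it for every banded basis, with $j_0=1$ and $X=L^3\ell^4wN$.

**Choice of the band.** In all three cases, $\log X\le C\ell$ and $jb\le CX(1+j/\ell)^2$. Since $2/\pi^2>1/5$ and $\delta^22^j\le1$, Lemmas A.1 and A.2 give

$$\|\chi\mathcal GQ_Z\|_{\rm HS}^2\ge\frac{2^j}5-CX(1+j/\ell)^2.$$

Let $A\ge\max\{3,2^{j_0}\}$, and let $j$ be the least integer with $2^j\ge AX$. Then $j_0\le j\le C(\ell+\log A)$, so

$$X(1+j/\ell)^2\le C\,\frac{(\log A)^2}A\,2^j.$$

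We can therefore fix $A$, depending only on $s$, $T$ and $j_0$, so that

$$\|\chi\mathcal GQ_Z\|_{\rm HS}^2\ge\frac{2^j}6,\qquad H\le\frac{2^j}{36}.$$

The first inequality implies $\dim Z\ge2^j/6$, and hence $\beta\le3\alpha_j$. By (A.3) and $\mu_\Phi\ge\gamma/2$,

$$\mathcal E(\theta,\Phi)^2\ge\frac12\Big(\frac{\alpha_j2^j}6-\frac{\alpha_j2^j}{12}\Big)=\frac{2^{-2js}}{24}\ge\frac{(2AX)^{-2s}}{24}.$$

The first two choices of $X$ prove (3.2) and Theorem 3.2. If $P\ge Nw^2$, then

$$\min\{w(\sqrt P+w),\,wN\}\le\min\{2w\sqrt P,\,P/w\}\le\sqrt2\,P^{3/4}.$$

So the first and third choices together prove (3.3). ∎

## Appendix B. Data Laws with a Prescribed POD Basis

*Proof of Proposition 3.1.* On complex-linear operators on $V_j+\mathrm iV_j$, consider the map

$$\mathcal T_j(Y)=Y+\mathcal GY\mathcal G^*.$$

It multiplies the $(k,k')$ Fourier entry by $1+e^{-\mathrm iT(k^2-k'^2)}$, so it is invertible by Assumption 2.1. It also commutes with taking adjoints. Let $\kappa_j=\max\{1,\|\mathcal T_j^{-1}\|\}$, where operators carry the operator norm.

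Define $D_j\phi_m=(2-m2^{-j})\phi_m$ for $2^j\le m<2^{j+1}$, so that $0<D_j\le I$. Then $Y_j=\kappa_j^{-1}\mathcal T_j^{-1}(D_j)$ is Hermitian and has norm at most $1$. With $a_j$ as in the definition of $\gamma$, let $\nu$ be the law of

$$\sum_{j\ge0}(I+Y_j)^{1/2}a_j,$$

and put $\mu_\Phi=(\gamma+\nu)/2$. Both $\gamma$ and $\nu$ are supported in $K$.

Under $\mu_\Phi$, different bands are uncorrelated, and the $j$-th band has Hermitian covariance $\alpha_j(I+Y_j/2)$. By (3.1),

$$\Sigma_{\mu_\Phi}\big|_{V_j}=\alpha_j\mathcal T_j(I+Y_j/2)=\alpha_j\Big(2I+\frac{D_j}{2\kappa_j}\Big).$$

The eigenvalues

$$\lambda_m=\alpha_j\Big(2+\frac{2-m2^{-j}}{2\kappa_j}\Big)\in\big(2\alpha_j,\tfrac52\alpha_j\big]$$

do not depend on $\Phi$. They decrease strictly within each band, and also between bands because $\alpha_{j+1}<\alpha_j/2$.

For $T=2\pi/3$ we have $\mathcal G^3=I$, and so

$$\mathcal T_j^{-1}(D)=\tfrac12\big(D-\mathcal GD\mathcal G^{-1}+\mathcal G^2D\mathcal G^{-2}\big).$$

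Hence $\kappa_j\le3/2$, and $\lambda_m-\lambda_{m+1}\ge\alpha_j2^{-j}/3\ge\lambda_m/(8m)$. ∎

## Appendix C. Networks that Attain the Bounds

We prove Theorem 3.3. Each complex channel uses two real channels, and unused channels are set to zero. Write $e_k(x)=e^{\mathrm ikx}$.

### C.1. Proof of part 1

Suppose first that $2\le w<16$. Take the largest $N=2^{J+1}-1$, $J\ge0$, with $2N^2\le P$. One layer with the unitary matrix $R_0=\Pi_N\mathcal G\Pi_N^*$ has error at most $CP^{-s/2}$ by (2.1). The complex $N\times N$ matrices of norm at most $1$ have $\delta$-dense subsets of size $(3/\delta)^{2N^2}$, so $\Lambda=3$ suffices.

Now let $w\ge16$ and $t=\lfloor\sqrt{P/2}\rfloor$. Let $J$ be the largest integer with $2^{J+1}\le t\lfloor w/2\rfloor$. Put $k_*=2^J-1$ and $N=2k_*+1$. Then

$$t\le2^{J-1},\qquad cw\sqrt P\le N\le w\sqrt P,\qquad\Pi_N^*\Pi_N=S_{k_*}.$$

The idea is to learn one $t\times t$ corner of the change of basis, and to pass every block of $t$ frequencies through that corner. Let

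$$E=\{-k_*,\dots,-k_*+t-1\},\qquad \mathcal I=\{2^J,\dots,2^J+t-1\},\qquad A=\Big(\int_{\mathbb T}e_k\phi_m\Big)_{m\in \mathcal I,\,k\in E}.$$

**(Step 1) The corner is invertible.** Put $n=2^J$. The coordinates of $(\phi_m)_{m\in \mathcal I}$ in the real Fourier basis of $V_J$ have the law of $(GG^\top)^{-1/2}G$, where $G$ is a $t\times n$ standard Gaussian matrix. The set $E$ consists of $t$ negative frequencies of this band. Thus $A$ has the law of $(GG^\top)^{-1/2}W$, where $W$ is a $t\times t$ standard complex Gaussian matrix formed from $2t$ columns of $G$.

The distance from a column of $W$ to the span of the other columns is below $n^{-2}$ with probability at most $n^{-4}$. The sum of the inverse squares of these distances equals $\|W^{-1}\|_{\rm HS}^2$. Also $\mathbb P\{\|G\|_{\rm HS}>n^{5/2}\}\le n^{-3}$ by Markov's inequality. Hence

$$\mathbb P\{\|A^{-1}\|>n^5\}\le2n^{-3}.$$

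These probabilities are summable over $J$ and $t\le2^{J-1}$, and each $A$ is almost surely invertible. So, for almost every $\Phi$, we have $\|A^{-1}\|\le C_\Phi N^5$ for all $J$ and $t$.

**(Step 2) Three layers.** For $1\le i\le\lceil N/t\rceil\le w/2$, put

$$E_i=E+(i-1)t,\qquad n_i=N-it,\qquad U_i=\operatorname{diag}(e^{-\mathrm iTk^2})_{k\in E_i}.$$

The trained parameter is a complex $t\times t$ matrix $M$, which we set equal to $A^{-1}$. The $i$-th complex channel performs the following operations.

1. Multiply $a$ by $e_{n_i}$ and apply $S_{k_*}$, which is the kernel with $R_0=I$. The coefficients $\hat a|_{E_i}$ now occupy the top $t$ frequencies of $[-k_*,k_*]$.
2. Multiply by $e_{t-N}$. These coefficients move to $E$, and all other frequencies move below $-k_*$. The POD coefficients therefore satisfy $c_{\mathcal I}=A\,\hat a|_{E_i}$. Let $R_1$ place $M^*U_iMc_{\mathcal I}$ in the rows $\mathcal I$ and zero elsewhere. The resulting function has frequencies in $[-k_*,k_*]$, and its Fourier coefficients on $E$ are
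$$A^*M^*U_iMA\,\hat a|_{E_i}=U_i\,\hat a|_{E_i}.$$
3. Multiply by $e_{N-t}$ and apply $S_{k_*}$. The coefficients on $E$ return to the top $t$ frequencies, and all others move above $k_*$ and are removed.

The last pointwise map multiplies channel $i$ by $e_{-n_i}$ and sums over $i$. The output is the restriction of $\mathcal Ga$ to the frequencies in $\bigcup_iE_i$, which include all $|k|\le k_*$. By (2.1), the error is at most $C(w\sqrt P)^{-s}$.

**(Step 3) The parameter count.** For $\Lambda\ge w$, let $\Theta(N,w,3,P,\Lambda)$ consist of these weight sets, with $M$ ranging over $\|M\|\le B:=\sqrt{\Lambda/5}$. This family does not depend on $\Phi$.

The pointwise maps are linear with norm at most $\sqrt w$. Moreover $\|R_1\|\le B^2$, and $M\mapsto R_1$ is $2B$-Lipschitz. A volume bound in real dimension $2t^2\le P$ gives a $\delta$-dense subset of size at most

$$(1+4B^2/\delta)^P\le(\Lambda/\delta)^P.$$

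By Step 1, the family contains the choice $M=A^{-1}$ for some $\Lambda\le C_\Phi(wP)^{10}$, after enlarging $C_\Phi$. ∎

### C.2. Proof of part 2

This is a linear instance of the averaging construction in [4]. Let $n$ be the largest integer with $2(2n+1)\le w$. Lift $a$ to the channels $(e_{-k}a)_{|k|\le n}$. Since $\phi_1=1$, the kernel with $N=1$ and $R_0=I$ returns the constants $\hat a(k)$. The last pointwise map forms

$$\sum_{|k|\le n}e^{-\mathrm iTk^2}\hat a(k)\,e_k=\mathcal GS_na.$$

Both pointwise maps have norm at most $\sqrt w$, and (2.1) bounds the error by $Cw^{-s}$. ∎
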